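# Data-Efficient Quickest Change Detection with a Finite-State Fusion Center: One Logarithm per State

Claude

*Autonomous unpublished manuscript*

**Abstract:** A network of $L\ge2$ duty-cycled sensors sends finite-alphabet messages to a fusion center, which must detect a change in distribution subject to a false alarm rate $\alpha$. In the first-order optimal ALL and DE-All algorithms, the fusion center remembers nothing. This paper studies how the least possible delay, in excess of the centralized optimum, depends on the number $m$ of states of the fusion center. Let $A=|\log\alpha|$. For $m=1$ the excess is shown to have exact order $A^{(L-1)/(2L)}$, attained by rotating the thresholds of DE-All. For $m\ge2$ it lies, up to constants, between the cube root and the first power of the $(m-1)$-fold iterated logarithm of $A$. Hence $\log^*A+O(1)$ states are necessary and sufficient for bounded excess delay. The results hold for both minimax delay criteria and for all fixed positive duty cycles.

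## 1. INTRODUCTION

A network that monitors a structure or a habitat is built from cheap parts. The sensors sleep to save energy, the links carry few bits, and the node that raises the alarm may be little more than a logic gate. Decentralized quickest change detection, as formulated by Veeravalli (2001), asks how much detection delay such economies cost.

To first order they cost nothing. In the ALL algorithm of Mei (2005), each sensor runs a CuSum test and sends a "1" while its statistic exceeds a threshold. The fusion center stops at the first slot in which the sensors are unanimous. Banerjee and Veeravalli (2015) added adaptive sleeping, and showed that the resulting DE-All algorithm is still first-order optimal. For both algorithms the known bound on the *excess delay* over the centralized optimum is $O(\sqrt A)$, where $A=|\log\alpha|$ and $\alpha$ is the false alarm rate.

The fusion center of these algorithms is an AND gate. By contrast, the scheme of Fellouris and Moustakides (2012), which can achieve bounded excess, keeps a full CuSum statistic at the fusion center. This raises a question that does not seem to have been studied: *how much must the fusion center remember?*

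We model the fusion center as a machine with $m$ states and access to the slot clock of the network. The answer is as follows, with constants omitted.

| Number of states | Optimal excess delay |
|---|---|
| $1$ | $A^{(L-1)/(2L)}$ |
| $2$ | between $(\log A)^{1/3}$ and $\log A$ |
| $3$ | between $(\log\log A)^{1/3}$ and $\log\log A$ |
| each further state | one more logarithm |
| $\log^*A+O(1)$ | bounded, and no fewer states suffice |

Specifically, we propose two algorithms. Rotating DE-All keeps the statistics and the AND gate of DE-All and changes only the thresholds. For two sensors it lowers the excess from $A^{1/2}$ to $A^{1/4}$. Nested DE-All covers $m\ge2$. In both, the messages are binary, transmissions before the change are rare, and the fusion center only needs to know whether a slot is unanimous. The lower bounds allow arbitrary processing at the sensors and any fixed finite alphabet.

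## 2. Problem Formulation

Sensor $\ell\in\{1,\dots,L\}$, $L\ge2$, has access to observations $X_{n,\ell}$, $n\ge1$, independent across $n$ and $\ell$. Their density is $f_{0,\ell}$ for $n<\gamma$ and $f_{1,\ell}$ for $n\ge\gamma$. We write $\mathbb P_\gamma$ for the corresponding law and $\mathbb P_\infty$ for the law without change. Put
$$z_{n,\ell}=\log\frac{f_{1,\ell}(X_{n,\ell})}{f_{0,\ell}(X_{n,\ell})},\quad z_n=\sum_\ell z_{n,\ell},\quad D_\ell=\mathbb E_1z_{1,\ell},\quad D=\sum_\ell D_\ell,\quad d_\ell=\frac{D_\ell}{D}.$$
We assume that $f_{0,\ell}$ and $f_{1,\ell}$ are distinct and mutually absolutely continuous, and that $\mathbb E_1z_{1,\ell}^2<\infty$. Then $D_\ell>0$. Also, $z_{1,\ell}$ is not constant, because $\mathbb E_1e^{-z_{1,\ell}}=1$.

The indicator $S_{n,\ell}$ that sensor $\ell$ takes its $n$th observation is a function of $n$ and of the observations that this sensor took earlier. Its message $Y_{n,\ell}$ is a function of $n$ and of the observations it has taken up to time $n$. Messages lie in a fixed alphabet of $b\ge2$ symbols, one of which is silence. There is no feedback, so these variables are defined for all $n$.

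An *$m$-state fusion center* starts in a fixed state $Q_0$ and computes
$$Q_n=F_n(Q_{n-1},Y_{n,1},\dots,Y_{n,L})\in\{1,\dots,m\}\cup\{\mathrm{stop}\}.$$
The alarm time $\tau$ is the first $n$ with $Q_n=\mathrm{stop}$. The maps $F_n$ may depend on $n$, so only memory of the *data* is counted. A policy $\Pi$ consists of the sampling, transmission and fusion maps.

Let $\mathcal I_n$ denote all the information gathered in the network up to time $n$. We use the metrics of Banerjee and Veeravalli (2015):
$$\mathsf{WADD}=\sup_\gamma\operatorname{ess\,sup}\mathbb E_\gamma[(\tau-\gamma)^+\mid\mathcal I_{\gamma-1}],\qquad \mathsf{CADD}=\sup_\gamma\mathbb E_\gamma[\tau-\gamma\mid\tau\ge\gamma],$$
$$\mathsf{FAR}=\frac1{\mathbb E_\infty\tau},\qquad \mathsf{PDC}_\ell=\limsup_{n\to\infty}\frac1n\,\mathbb E_\infty\sum_{i<n}S_{i,\ell}.$$

**Problem 2.1.** Given $\beta_1,\dots,\beta_L\in(0,1]$, minimize $\mathsf{WADD}$ over policies with an $m$-state fusion center, subject to $\mathsf{FAR}\le\alpha$ and $\mathsf{PDC}_\ell\le\beta_\ell$ for all $\ell$.

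**Problem 2.2.** Minimize $\mathsf{CADD}$ under the same constraints.

With all raw observations available centrally, the optimal delay under either criterion is $A/D+O(1)$ (Lorden, 1971; Pollak, 1985). We therefore write the optimal values of the two problems as
$$A/D+\delta^{\mathsf W}_m(\alpha)\qquad\text{and}\qquad A/D+\delta^{\mathsf C}_m(\alpha).$$
Since $\mathsf{CADD}\le\mathsf{WADD}$, we have $\delta_m^{\mathsf C}\le\delta_m^{\mathsf W}$. Define the iterated logarithms
$$\lambda_0=A,\qquad\lambda_{j+1}=\max\{1,\log\lambda_j\},\qquad\log^*A=\min\{j:\lambda_j=1\}.$$

The letters $c,C$ denote positive constants that may change from line to line. These constants, and the meaning of "small $\alpha$", depend only on $L$, $b$, the densities and the $\beta_\ell$. In particular, they do not depend on $m$. The norm $\|\cdot\|$ is the maximum norm, and vector inequalities are coordinatewise.

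## 3. Fusion Rules and Finite Memory: Existing Literature

Mei (2005) proved the bound $A/D+O(\sqrt A)$ for ALL with thresholds $d_\ell A$, and Banerjee and Veeravalli (2015) extended it to DE-All. For further analysis of unanimous and voting rules, see Tartakovsky and Veeravalli (2008), Banerjee and Fellouris (2016), and Li and Huang (2022). The thresholds of these rules are constant in time. For the unanimous rule, the $\sqrt A$ term is the wait for the slowest sensor.

The D-CUSUM rule of Fellouris and Moustakides (2012) has bounded excess for continuous-path observations. In discrete time it has bounded excess when the quantization of overshoots is refined as $\alpha\to0$. Its fusion statistic ranges over an interval of length about $A$. Veeravalli (2001) and Mei (2005) also study memory restrictions, but place them on the sensors.

Time-varying finite-state machines were studied in hypothesis testing by Cover (1969). Berg et al. (2024) survey the subject and discuss the role of the clock.

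Our proofs borrow several known ideas:

- Product sets and cut-and-paste arguments come from communication complexity (Kushilevitz and Nisan, 1997).
- Weighting change points by $\mathbb P_\infty(\tau\ge\gamma)$ is standard for the Shiryaev–Roberts statistic (Pollak and Tartakovsky, 2009). We use it to obtain a problem of tracking a stopping time, in the sense of Niesen and Tchamkerten (2009).
- Raising the resolution near a target is familiar from zooming quantizers (Brockett and Liberzon, 2000) and distributed threshold monitoring (Cormode et al., 2008).

## 4. The DE-CuSum Statistic and Its Age

We use the DE-CuSum recursion of Banerjee and Veeravalli (2013), with a constant $\varepsilon\in[0,\min_\ell D_\ell/4]$ subtracted from each increment. Start from $W_{0,\ell}=0$, let $S_{n,\ell}=\mathbb I\{W_{n-1,\ell}\ge0\}$, and set
$$W_{n,\ell}=\begin{cases}\max\{W_{n-1,\ell}+z_{n,\ell}-\varepsilon,\,-1\},&S_{n,\ell}=1,\\ \min\{W_{n-1,\ell}+\mu_\ell,\,0\},&S_{n,\ell}=0.\end{cases}$$
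Let $\tau_-$ be the first time this statistic is negative. It has finite mean under $\mathbb P_\infty$, and the renewal reward theorem gives
$$\mathsf{PDC}_\ell=\frac{\mathbb E_\infty\tau_-}{\mathbb E_\infty\tau_-+\mathbb E_\infty\lceil|W_{\tau_-,\ell}|/\mu_\ell\rceil}.$$
This tends to zero with $\mu_\ell$. We fix $\mu_\ell>0$, independently of $\alpha$, so that $\mathsf{PDC}_\ell\le\beta_\ell$.

The *age* $a_{n,\ell}$ starts at $0$. It equals $a_{n-1,\ell}+1$ if $S_{n,\ell}=1$ and $W_{n,\ell}\ge0$, and equals $0$ otherwise. By induction,
$$W_{n,\ell}^+=\sum_{n-a_{n,\ell}<i\le n}(z_{i,\ell}-\varepsilon).\tag{4.1}$$

**Post-change time.** To study delay, we condition on the history before $\gamma$ and renumber the slots so that slot $\gamma$ becomes slot $1$. We then write $\mathbb P,\mathbb E$ for the conditional law, and set
$$\tau'=\tau-\gamma+1,\quad Z_{n,\ell}=\sum_{i=1}^nz_{i,\ell},\quad Z_n=\sum_\ell Z_{n,\ell},\quad N(x)=\inf\{n\ge0:Z_n\ge x\}.$$
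These sums include the skipped observations.

**Lemma 4.1.** *In post-change time the following hold for $x\ge1$.*

*(a) $x/D\le\mathbb EN(x)\le x/D+C$ and $\mathbb E|N(x)-x/D|\le C\sqrt x$. For every integrable stopping time $\sigma$, $\mathbb E(Z_{\sigma,\ell}-D_\ell\sigma)^2\le C\,\mathbb E\sigma$.*

*(b) For every finite stopping time $\sigma$ there is an integrable $\zeta(\sigma)\ge0$, whose law does not depend on $\sigma$, such that for all $t\ge0$ and all $\ell$,*
$$Z_{\sigma+t,\ell}-Z_{\sigma,\ell}\ge D_\ell t/2-\zeta(\sigma),\qquad Z_{\sigma+t}-Z_\sigma\ge Dt/2-\zeta(\sigma).$$

*(c) Let $J$ be an interval of length $|J|\ge1$. Then $\mathbb P(Z_{n,\ell}\in J)\le C|J|/\sqrt n$, and the same holds for the sum over any nonempty set of sensors. Also, $\sum_{n\ge0}\mathbb P(Z_n\in J)\le C|J|$.*

*(d) For integers $1\le T\le\sqrt x$, every residue class modulo $T$ contains $N(x)$ with probability at most $C/\sqrt T$.*

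*Proof.* Part (a) follows from Wald's two identities and the bound $\mathbb E[(z_1^+)^2]/D$ on the mean overshoot (Lorden, 1970).

For (b), take $\zeta(\sigma)=\sum_\ell\sup_{t\ge0}(D_\ell t/2-Z_{\sigma+t,\ell}+Z_{\sigma,\ell})$. The supremum of a random walk with negative mean and finite variance is integrable (Kiefer and Wolfowitz, 1956).

The first claim of (c) is the Kolmogorov–Rogozin inequality for nondegenerate i.i.d. summands (Petrov, 1995). For the second, apply (b) at $\sigma=N(\inf J)$. The walk visits $J$ at most $1+2(|J|+\zeta(\sigma))/D$ times.

For (d) we may assume that $x$ is large. By (a), $|N(x)-x/D|>\sqrt{Tx}$ has probability at most $C/\sqrt T$. The remaining range contains at most $2\sqrt{x/T}+1$ members $n$ of the class. For each of them, (c) gives
$$\mathbb P(N(x)=n)\le\mathbb P(x-z_n^+\le Z_{n-1}<x)\le C/\sqrt x.\qquad\blacksquare$$

**Lemma 4.2.** *(a) $\mathbb P_\infty(W_{n,\ell}\ge x)\le e^{-x}$ for all real $x$.*

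*(b) In post-change time there is $\xi\ge0$, with $\mathbb E\xi\le C$ uniformly in the history, such that for all $\ell$,*
$$W_{n,\ell}\ge Z_{n,\ell}-\varepsilon n-\xi\quad(n\ge0),$$
$$a_{n+1,\ell}=a_{n,\ell}+1\quad\text{and}\quad a_{n,\ell}\ge n-\xi\quad(n\ge\xi).$$

*Proof.* Part (a) follows from (4.1) and the maximal inequality for the mean-one martingale $a\mapsto\exp\sum_{n-a<i\le n}z_{i,\ell}$.

For (b), the observations that sensor $\ell$ takes after time $0$ are i.i.d., because sampling is decided in advance. Form the partial sums of their values $z-\varepsilon$. Let $n^*$ be the last index at which this sum is negative, or $0$ if there is none. Lemma 4.1(b) and $\varepsilon\le D_\ell/4$ give $\mathbb En^*\le C$.

Each run of observations that ends with $W<0$ has a negative sum, so it ends by index $n^*$. Hence at most $(n^*+1)\lceil1/\mu_\ell\rceil$ slots are skipped. The age increases in every slot after $\kappa_\ell=n^*+(n^*+1)\lceil1/\mu_\ell\rceil$.

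We have $W_{0,\ell}\ge-1$. The increment of $W_{n,\ell}$ is at least $z_{n,\ell}-\varepsilon$ in a sampled slot and is nonnegative in a skipped slot. So we may take
$$\xi=\sum_\ell\Big(1+\kappa_\ell+\sum_{n\ge1}(1-S_{n,\ell})|z_{n,\ell}|\Big).$$
Its mean is bounded because $S_{n,\ell}$ is independent of $z_{n,\ell}$. $\blacksquare$

## 5. The Rotating and Nested DE-All Algorithms

Call a slot *unanimous* if every sensor sends a "1" in it.

### 5.1. One state

The false alarm bound for a unanimous rule depends only on the sum of the thresholds. The sensors can therefore try a different division of that sum in every slot.

Let $B=A+\log2$ and $u=B^{(L-1)/(2L)}$, and put
$$\mathcal V=\Big\{v\in\mathbb Z^L:\ \sum_\ell v_\ell=0,\ \ |v_\ell|\le\lceil B^{1/(2L)}\rceil\text{ for }\ell<L\Big\}.$$
Note that $|\mathcal V|\le Cu$. Let $v(0),v(1),\dots$ run through $\mathcal V$ cyclically.

**Algorithm 5.1 (Rotating DE-All).**

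1. Each sensor runs DE-CuSum with $\varepsilon=0$.
2. Write $n=2^s(2j+1)$. In slot $n$, the threshold of sensor $\ell$ is $d_\ell B+2^suv_\ell(j)$ if $2^s\le B^{1/4}$, and $d_\ell B$ otherwise. The sensor sends a "1" if $W_{n,\ell}$ is at least its threshold.
3. The fusion center stops at the first unanimous slot.

All thresholds are $d_\ell B+O(B^{3/4})$. By Lemma 4.2(a), sensor $\ell$ transmits in a given pre-change slot with probability at most $\alpha^{d_\ell-o(1)}$.

### 5.2. Two tests that need one bit of memory

Suppose sensor $\ell$ holds a vector $x_\ell\in\mathbb Z^L$, and let $\Delta=\sum_\ell x_\ell-B\mathbf 1$ for a known integer $B$. Set
$$\theta=\frac1{4L+2},\qquad K=\frac{16L}\theta,\qquad\mathcal C=\{\Delta\ne0:\ \Delta\ge\theta\|\Delta\|\mathbf 1\}.$$

In a *probe at scale $r$*, sensor $\ell$ computes its cell
$$k_\ell=\lfloor K\operatorname{frac}(2^{-r}x_\ell)\rfloor\in\{0,\dots,K-1\}^L.$$
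The probe lasts $K^{L^2}$ slots, one for each possible tuple $(k_1,\dots,k_L)$. Sensor $\ell$ sends a "1" in the slots whose $\ell$th entry is its own cell.

Exactly one slot is unanimous. During that slot, the clock tells the fusion center the vector $\varphi_r\in(-\frac12,\frac12]^L$ that is congruent to $K^{-1}\sum_\ell k_\ell-2^{-r}B\mathbf 1$ modulo $\mathbb Z^L$. If $\|2^{-r}\Delta\|\le3/8$, there is no wrap-around, and
$$2^{-r}\Delta-\tfrac\theta{16}\mathbf 1<\varphi_r\le2^{-r}\Delta.\tag{5.1}$$
Call the probe *loud* if $\|\varphi_r\|\ge1/8$. For an integer $p\ge2$, the *depth*, we define two tests.

- The *sign test* starts with the bit at $0$ and probes $r=2,\dots,p$ in increasing order. Each loud probe overwrites the bit with $\mathbb I\{\varphi_r\ge0\}$.
- The *size test with tolerance $G$*, where $G$ is a power of two, probes the scales with $16G\le2^r\le2^p$. Each loud probe clears the bit. The test is *passed* if no probe is loud.

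**Lemma 5.1.** *Suppose $\|\Delta\|\le2^{p-2}$. The sign test ends with bit $1$ if $\Delta\in\mathcal C$, and only if $\Delta\ge0$. The size test is passed if $\|\Delta\|\le G$, and only if $\|\Delta\|\le4G$.*

*Proof.* If $\Delta=0$, no probe is loud. Otherwise there is $r^*\in[2,p]$ with $3/16<\|2^{-r^*}\Delta\|\le3/8$. This probe is loud, and (5.1) holds for all $r\ge r^*$.

Let $r\ge r^*$ be the last loud scale. If $\varphi_r\ge0$, then $\Delta\ge0$ by (5.1). Loudness gives $\|2^{-r}\Delta\|\ge1/16$, so $\Delta\in\mathcal C$ implies $\varphi_r\ge0$.

If $\|\Delta\|\le G$, then (5.1) shows that no scale with $2^r\ge16G$ is loud. If $\|\Delta\|>4G$, then $2^{r^*}>8G$, so the size test includes the loud scale $r^*$. $\blacksquare$

### 5.3. Two or more states

**Local vectors.** Let $\eta=\min_\ell D_\ell/8$, $\varepsilon=2\eta$, and $B=\lceil A+\log2-L\log(1-e^{-\eta})\rceil$. For $j=1,\dots,L$, put
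$$y_{n,\ell}^{(j)}=W_{n,\ell}^++\eta a_{n,\ell}+L\eta a_{n,\ell}\mathbb I\{j=\ell\},\qquad x_{n,\ell}^{(j)}=\min\{\lfloor y^{(j)}_{n,\ell}\rfloor,2B\}.$$
Let $\Delta_n=\sum_\ell x_{n,\ell}-B\mathbf 1$, so that $\|\Delta_n\|\le2LB$. We will see that $\Delta_n\ge0$ forces the local log likelihood ratios to sum to at least $B$ plus a penalty for disagreement about the change point.

A test of $\Delta_n$ from scratch takes order $\log B$ slots. A test is much faster if $\Delta_n$ is already known to be small. Each extra state supports one more level of such knowledge.

**Schedule.** Fix a power of two $c_0\ge144K^{L^2}$. Let $w_1$ be the least power of two that is at least $C_1\lambda_{m-1}$, with $C_1$ chosen below. For $i\ge1$, define
$$w_{i+1}=2^{w_i/c_0},\qquad T_1=w_1,\qquad T_{i+1}=w_{i+1}^6,$$
$$G_i=T_{i+1}^6,\qquad p_i=\lceil\log_2(4(L+4)G_i)\rceil.$$
Since $\log_2G_i=36w_i/c_0$, we can choose the constant $C_1\ge c_0$ so large that, for all $i\ge1$ and $y\ge1$,
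$$2p_iK^{L^2}+1\le w_i,\qquad w_{i+1}\ge2T_i,\qquad2^{C_1y/c_0}\ge C_1e^y.\tag{5.2}$$
All of $w_i,T_i,G_i$ are powers of two. Let $k$ be the least $i\ge1$ with $G_i\ge2LB$.

The last inequality of (5.2) gives $w_i\ge C_1\lambda_{m-i}$ for $i\le m$, so $G_{m-1}\ge A^{36}$. Also, $T_k^6=G_{k-1}<2LB$ if $k>1$, while $T_1\le2C_1\lambda_1$. Hence for small $\alpha$,
$$k\le m-1,\qquad T_k\le(2LB)^{1/6}.\tag{5.3}$$

Time is divided into *periods* of level $k$. A period of level $i$ lasts $T_i$ slots. Its first $w_i$ slots form a *session* of level $i$. For $i>1$, the remainder is divided into periods of level $i-1$, whose sessions are the *children* of this session. A session of level $i$ thus occupies slots $s+1,\dots,s+w_i$, where $s$ is a multiple of $T_i$. We call $s$ its *snapshot time*.

**Algorithm 5.2 (Nested DE-All).** Each sensor runs DE-CuSum with $\varepsilon=2\eta$. Consider a session of level $i$ with snapshot time $s$. Sensor $\ell$ is *ready* if $W_{s,\ell}\ge B^{1/3}$ and, when $i<k$,
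$$\|x_{s,\ell}-x_{s',\ell}\|\le G_i,$$
where $s'$ is the snapshot time of the parent session. A sensor that is not ready stays silent throughout the session. The ready sensors, and the fusion center unless it is idle, proceed as follows.

1. Run the sign test of depth $p_i$ on the vectors $x_{s,\ell}$.
2. In one further slot, every ready sensor sends a "1". If this slot is unanimous and the bit is $1$, stop. Otherwise set the bit to $1$ if the slot is unanimous, and to $0$ if it is not.
3. If $i>1$, run the size test of depth $p_i$ with tolerance $G_{i-1}$.
4. Wait for the session to end. If $i>1$ and the bit is $0$, the fusion center enters the state $\mathrm{idle}_i$. It then ignores all messages until the current period of level $i$ ends.

By (5.2), these steps fit into the session. The states are the two bit values and $\mathrm{idle}_2,\dots,\mathrm{idle}_k$, so there are $k+1\le m$ of them. Until it stops, the fusion center *attends* a session exactly when it ended every ancestor session with bit $1$. A sensor transmits in a given pre-change slot with probability at most $\exp(-B^{1/3})$.

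## 6. Optimal Excess Delay with a Finite-State Fusion Center

**Theorem 6.1.** *For all small $\alpha$,*
$$c\,A^{\frac{L-1}{2L}}\le\delta_1^{\mathsf C}(\alpha)\le\delta_1^{\mathsf W}(\alpha)\le C\,A^{\frac{L-1}{2L}},\tag{6.1}$$
*and, simultaneously for all $m\ge2$,*
$$c\,\lambda_{m-1}^{1/3}-C\le\delta_m^{\mathsf C}(\alpha)\le\delta_m^{\mathsf W}(\alpha)\le C\,\lambda_{m-1}.\tag{6.2}$$
*The upper bounds are achieved by Algorithms 5.1 and 5.2, respectively.*

*Proof.* The upper bounds on delay are proved in Section 7, and the lower bounds in Section 8. Here we check that the algorithms meet the constraints.

The duty cycles were settled in Section 4. For the false alarm rate it is enough to show that $\mathbb P_\infty(\tau\le n)\le n\alpha/2$, because then
$$\mathbb E_\infty\tau\ge\sum_{n\ge0}(1-n\alpha/2)^+\ge1/\alpha.$$

In Algorithm 5.1 the thresholds sum to $B$. By Lemma 4.2(a) and independence, each slot is unanimous with probability at most $e^{-B}=\alpha/2$.

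For Algorithm 5.2, we claim that
$$\|\Delta_s\|\le(L+4)G_i\le2^{p_i-2}\tag{6.3}$$
in every attended session of level $i$ in which all sensors are ready. For $i=k$ this follows from $G_k\ge2LB$. For $i<k$, the parent session ended with bit $1$, so all sensors were ready in it and its size test was passed. Downward induction and Lemma 5.1 give $\|\Delta_{s'}\|\le4G_i$. Readiness then gives (6.3). Thus, by Lemma 5.1, an alarm by time $n$ implies $\Delta_s\ge0$ for some $0\le s<n$.

Suppose $\Delta_s\ge0$. Let $a=\min_\ell a_{s,\ell}$ and $o_\ell=a_{s,\ell}-a$. By (4.1), a coordinate $j$ with $a_{s,j}=a$ gives
$$\sum_\ell\ \sum_{s-a-o_\ell<i\le s}z_{i,\ell}\ \ge\ B+\eta\sum_\ell o_\ell.$$
For fixed nonnegative integers $o_\ell$, the exponential of the left side is a mean-one $\mathbb P_\infty$-martingale in $a$. The maximal inequality and a union bound over $(o_\ell)$ yield
$$\mathbb P_\infty(\Delta_s\ge0)\le e^{-B}(1-e^{-\eta})^{-L}\le\alpha/2.\qquad\blacksquare$$

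**Corollary 6.1.** *Let the number of states $m(\alpha)$ depend on $\alpha$. Under either criterion, the optimal excess delay stays bounded as $\alpha\to0$ if and only if $m(\alpha)\ge\log^*A-O(1)$.*

*Proof.* By Theorem 6.1, the excess is bounded exactly when $\lambda_{m(\alpha)-1}$ is bounded. This holds exactly when $\log^*A-m(\alpha)$ is bounded above. $\blacksquare$

## 7. Proof of the Upper Bounds in Theorem 6.1

We work in post-change time, with $N=N(B)$ and with $\xi$ from Lemma 4.2. In each case we bound $\tau'$ pathwise by $N$ plus a nonnegative remainder. The mean of the remainder is bounded uniformly in $\gamma$ and in the history. Since $\mathbb EN\le A/D+C$, this bounds $\mathsf{WADD}$.

### 7.1. Rotating DE-All

Let $e_\ell=Z_{N,\ell}-d_\ell Z_N$ and $\bar e=\max_\ell|e_\ell|$. Then $\sum_\ell e_\ell=0$, and $\mathbb E\bar e^2\le CB$ by Lemma 4.1(a). For all $t\ge0$,
$$W_{N+t,\ell}\ge d_\ell B+e_\ell+D_\ell t/2-\zeta(N)-\xi.\tag{7.1}$$

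Suppose $\bar e\le B^{3/4}/2$. Let $s\ge0$ be the least integer with $2^s\sqrt B\ge\bar e$. Then
$$2^s\le\max\{1,2\bar e/\sqrt B\}\le B^{1/4}.$$
Rounding $e_\ell/(2^su)$ for $\ell<L$ gives a vector $v\in\mathcal V$ with $|2^suv_\ell-e_\ell|\le L2^su$ for every $\ell$. The pair $(s,v)$ is used once every $2^{s+1}|\mathcal V|\le C2^su$ slots. Hence (7.1) gives
$$\tau'\le N+C\big(u(1+\bar e/\sqrt B)+\zeta(N)+\xi\big).$$

If $\bar e>B^{3/4}/2$, the pair $(s,v)=(0,0)$ gives $\tau'\le N+C(u+\bar e+\zeta(N)+\xi)$. Moreover,
$$\mathbb E[\bar e;\ \bar e>B^{3/4}/2]\le2B^{-3/4}\,\mathbb E\bar e^2\le CB^{1/4}\le Cu.$$
The remainder therefore has mean at most $Cu$. $\blacksquare$

### 7.2. Nested DE-All

**Step 1: the vector $\Delta_n$ after the change.** Let $\tilde\Delta_n=\sum_\ell y_{n,\ell}-B\mathbf 1$. Then
$$\min\{B,\tilde\Delta_n^{(j)}-L\}\le\Delta_n^{(j)}\le\tilde\Delta_n^{(j)}.$$
Take $n\ge\xi$. By (4.1) and Lemma 4.2(b), each coordinate of $\tilde\Delta_n$ has the same increments as $Z_n$. So, with $\xi'=L(1+2\eta)\xi$, there is a random variable $H$, not depending on $n$, such that
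$$U_n:=\min_j\tilde\Delta_n^{(j)}=Z_n-B+H-\xi'.$$
One may think of $H$ as the head start inherited from the history.

The numbers $a_{n,\ell}-n+\xi$ are nonnegative and do not depend on $n$. Let $H_0$ be their sum. Lemma 4.2(b) gives
$$\begin{aligned}\tilde\Delta_n^{(j)}&\ge(Z_n-2L\eta n-L\xi)+\eta(H_0+Ln-L\xi)+L\eta(n-\xi)-B\\&=Z_n-B+\eta H_0-\xi'.\end{aligned}$$
Thus $H\ge\eta H_0\ge0$. Two coordinates of $\tilde\Delta_n$ differ by at most $L\eta H_0\le LH$. Consequently,
$$\|\Delta_n\|\le|Z_n-B|+(L+1)H+\xi'+L.\tag{7.2}$$
We also have
$$Z_n-B+H/2\ge\xi'+2L\quad\Longrightarrow\quad\Delta_n\in\mathcal C.\tag{7.3}$$
Indeed, the hypothesis says that $U_n\ge H/2+2L$. Every coordinate of $\Delta_n$ then lies between $\min\{B,U_n/2\}$ and $\min\{2LB,(2L+1)U_n\}$.

Finally, put $V_n=\sum_\ell(|z_{n,\ell}|+L\eta+1)$. For $\xi\le n<n'$, both $\|x_{n',\ell}-x_{n,\ell}\|$ and $|Z_{n'}-Z_n|$ are at most $V_{n+1}+\dots+V_{n'}$.

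**Step 2: a random time scale.** Let $\Theta$ be the least positive integer such that
$$\sum_{n\ge1:\ |n-N|\le5t}V_n\le t^4\qquad\text{for all integers }t\ge\Theta.\tag{7.4}$$
Let $\Omega$ be the largest $w_j$, $2\le j\le k$, for which the clock time $N+\gamma-1$ is within $4w_j$ of a multiple of $T_j$. Put $\Omega=0$ if there is no such $j$. Define
$$t_0=\max\{T_1,\ \Theta,\ \Omega,\ \lceil C_2(1+\xi+\zeta(0)+\zeta(N))\rceil\},\qquad n_0=\lceil C_2B^{1/3}\rceil.$$
By Lemma 7.1 below, $\mathbb Et_0\le CT_1$. By Lemmas 4.1(b) and 4.2(b) and by (7.3), we can choose the constant $C_2$ so that:

- $t_0\ge\xi'+2L$;
- $\Delta_n\in\mathcal C$ for all $n\ge N+t_0$;
- $W_{n,\ell}\ge D_\ell n/4-\zeta(0)-\xi\ge B^{1/3}$ for all $n\ge n_0+t_0$.

We will show that
$$\tau'\le N+4t_0+2\sqrt B\,\mathbb I\{N<\sqrt B\}.\tag{7.5}$$
This suffices, because $T_1\le C\lambda_{m-1}$ and
$$\mathbb P(N<\sqrt B)\le\mathbb P\Big(\sum_{n\le\sqrt B}V_n\ge B\Big)\le C/\sqrt B.$$

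Sessions of level $k$ are always attended, so $\tau'\le\max\{N,n_0\}+t_0+2T_k$. By (5.3), $n_0+6T_k\le\sqrt B$ for small $\alpha$. This proves (7.5) if $N<\sqrt B$ or $t_0\ge T_k$.

From now on assume that $N\ge\sqrt B$ and $t_0<T_k$. All times considered below are at least $N-5T_k\ge n_0+t_0$. At these times Step 1 applies and $W_{n,\ell}\ge B^{1/3}$.

**Step 3: a window in which $\Delta_n\in\mathcal C$.** Let
$$t=\min\{T_k,\max\{t_0,\lfloor H^{1/5}\rfloor\}\},\qquad J=\begin{cases}[N+t,\ N+4t],&t=t_0,\\ [N-3t,\ N],&t>t_0.\end{cases}$$
Then $\Delta_n\in\mathcal C$ throughout $J$. In the first case this was arranged in Step 2. In the second case $H\ge t^5$ and $t\ge4$, so (7.4) gives
$$Z_n-B+H/2\ge t^5/2-t^4\ge t\ge\xi'+2L,$$
and (7.3) applies. In both cases $J$ ends by time $N+4t_0$.

**Step 4: a session inside the window.** Let $i$ be the largest level with $T_i\le t$. Let $s_0$ be the first time in $J$ whose clock time is a multiple of $T_i$. The time axis is tiled by periods of level $i$ and sessions of higher levels, all aligned with multiples of $T_i$. So slot $s_0+1$ either opens a session of level $i$ or lies in a session of some level $j>i$.

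In the second case, the snapshot time of that session is within $3t+w_j$ of $N$. If $w_j>t$, this would give $w_j\le\Omega\le t$, a contradiction. Hence $w_j\le t$. The next session has level $j-1\ge i$, and it ends by time $s_0+2t$.

In either case, some session of level $i'\ge i$ has both its snapshot time $s_{i'}$ and its last slot in $J$.

**Step 5: the fusion center attends this session.** Let $s_{i'+1},\dots,s_k$ be the snapshot times of its ancestors. Fix $j$ with $i'\le j<k$, and write $T=T_{j+1}$. Then $t<T\le T_k$, so $H<(t+1)^5\le T^5$.

Both $s_j$ and $s_{j+1}$ are within $5T$ of $N$, and $Z_{N-1}<B\le Z_N$. By (7.4), (7.2) and $T\ge L+3$,
$$\|x_{s_j,\ell}-x_{s_{j+1},\ell}\|\le T^4\le G_j,$$
$$\|\Delta_{s_{j+1}}\|\le T^4+(L+1)T^5+T\le T^6=G_j.$$
So all sensors are ready in every session of this chain. By (6.3) and Lemma 5.1, applied from level $k$ downward, every ancestor passes its size test.

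Unless it has already stopped, the fusion center therefore attends the session of Step 4. It stops there, because $\Delta_{s_{i'}}\in\mathcal C$. This proves (7.5). $\blacksquare$

**Lemma 7.1.** *$\mathbb E\Theta\le C$ and $\mathbb E\Omega\le C$.*

*Proof.* Suppose the sum of the $V_i$ over $|i-N|\le10t$ exceeds $t^4$. For $n=(N-10t-1)^+$, the variable $\bar V_n=V_{n+1}+\dots+V_{n+20t+1}$ then satisfies
$$\bar V_n>t^4,\qquad B-\bar V_n\le Z_n<B.$$
For each fixed $n$, $\bar V_n$ is independent of $Z_n$ and has the law of $\bar V_0$. Summing over $n$ and using Lemma 4.1(c), the supposed event has probability at most
$$C\,\mathbb E[\bar V_0;\ \bar V_0>t^4]\le Ct^{-4}\,\mathbb E\bar V_0^2\le Ct^{-2}.$$
A violation of the inequality in (7.4) at a point of $[2^i,2^{i+1})$ implies this event with $t=2^i$. Hence $\mathbb P(\Theta>2^j)\le C4^{-j}$, and $\mathbb E\Theta\le C$.

By Lemma 4.1(d), (5.2) and (5.3),
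$$\mathbb E\Omega\le\sum_{j=2}^kw_j(8w_j+1)\frac C{\sqrt{T_j}}\le C\sum_{j\ge2}\frac1{w_j}\le C.\qquad\blacksquare$$

## 8. Proof of the Lower Bounds in Theorem 6.1

Fix an $m$-state policy with $\mathsf{FAR}\le\alpha$, and put $\delta=\max\{1,\mathsf{CADD}-A/D\}$. We may assume $\delta\le\sqrt A$, since otherwise both lower bounds hold. The duty cycle constraints are not used.

Choose an integer $n_1$ with $\mathbb E_\infty(\tau\wedge n_1)\ge1/(2\alpha)$. Define a probability measure $\mathbb Q$ as follows. Draw $\Gamma\in\{1,\dots,n_1\}$ with
$$\mathbb Q(\Gamma=\gamma)=\frac{\mathbb P_\infty(\tau\ge\gamma)}{\mathbb E_\infty(\tau\wedge n_1)}.$$
Given $\Gamma=\gamma$, draw the data from $\mathbb P_\gamma(\cdot\mid\tau\ge\gamma)$. In this section $\mathbb E$ denotes expectation under $\mathbb Q$, and we use post-change time relative to $\Gamma$.

Let $\mathcal H$ be generated by $\Gamma$ and all the data before $\Gamma$. Given $\mathcal H$, the later data are i.i.d. with the post-change law. In particular, the sensors are conditionally independent, and Lemma 4.1 applies.

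Put $g_n=A-Z_n$ and $N=N(A)$. Lemma 8.1 below shows that $\mathsf{CADD}\ge A/D-C$ and that
$$\mathbb Q(g_{\tau'}\ge x)\le Ce^{-x/4}\quad(x\ge0),\qquad\mathbb E|g_{\tau'}|+\mathbb E|\tau'-N|\le C\delta.\tag{8.1}$$
For a constant $K_0\ge1$, define
$$I=\{n\ge1:|n-A/D|\le K_0\sqrt A\},\qquad E_n=\{|Z_{n,1}-D_1n|\le K_0\sqrt A\},$$
and let $R_0=\lceil K_0\delta\rceil$. By (8.1), Lemma 4.1(a) and Markov's inequality, we can fix $K_0$ so that
$$\mathbb Q(\tau'\in I,\ E_{\tau'},\ |g_{\tau'}|\le R_0)\ge1/2.\tag{8.2}$$
For small $\alpha$, we have $|I|\le C\sqrt A$, and $n\ge A/(2D)$ for all $n\in I$.

### 8.1. One state

Let $R\ge R_0$. Condition on $\mathcal H$, and fix $n\in I$ and a message vector $y$ on which the fusion center stops in slot $n$. Define the measures
$$\nu_\ell(\cdot)=\mathbb Q(Y_{n,\ell}=y_\ell,\ Z_{n,\ell}\in\cdot\mid\mathcal H).$$
By Lemma 4.1(c), each gives mass at most $\rho=CR/\sqrt A$ to every closed interval of length $3R$. We claim that
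$$\mathbb Q(Y_n=y,\ |g_n|\le R\mid\mathcal H)\le(2\rho)^L+L\,\mathbb Q(Y_n=y,\ g_n>2R\mid\mathcal H).\tag{8.3}$$

The left side is the mass of the strip $\{x\in\mathbb R^L:|\sum_\ell x_\ell-A|\le R\}$ under $\nu_1\times\dots\times\nu_L$. Let $q_\ell=\inf\{q:\nu_\ell(-\infty,q]\ge\rho\}$, which may be infinite. The points with $x_\ell\le q_\ell+3R$ for all $\ell$ have mass at most $(2\rho)^L$.

Next consider the points of the strip with $x_\ell>q_\ell+3R$ for a given $\ell$. Fix the other coordinates so that such a point exists. The admissible values of $x_\ell$ have $\nu_\ell$-mass at most $\rho$. The values $x_\ell\le q_\ell$ have mass at least $\rho$, and each of them makes the sum smaller than $A-2R$. Integrating over the other coordinates and summing over $\ell$ proves (8.3).

With one state, $Y_n=y$ implies $\tau'\le n$. Sum (8.3) over $n$ and $y$, take expectations, and use (8.2). This gives
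$$\tfrac12\le C\sqrt A\,(R/\sqrt A)^L+L\,\mathbb E\,\#\{n\ge\tau':g_n>2R\}.$$
By Lemma 4.1(b), the count is at most $(1+2\chi/D)\,\mathbb I\{\chi>2R\}$, where $\chi=g_{\tau'}^++\zeta(\tau')$. By (8.1), $\chi$ is uniformly integrable over $\alpha$ and over policies. So the last term is at most $1/4$ once $R$ is at least a constant $R_*$.

Taking $R=\max\{R_0,R_*\}\le C\delta$ gives $\delta^L\ge cA^{(L-1)/2}$. This is the lower bound in (6.1). $\blacksquare$

### 8.2. Two or more states

The idea is to find one stream of messages on which the fusion center must be able to stop at $m+1$ different times, depending only on its starting state.

Place the fusion center in state $q$ just before slot $n$, and feed it the actual messages $Y_n,Y_{n+1},\dots$. Let $t_n(q)\in\{1,2,\dots,\infty\}$ be the number of slots it reads until it stops. On $\{\tau'\ge n\}$, one of these numbers equals $\tau'-n+1$.

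Let $\kappa_n(w)$ be the number of distinct values not exceeding $w$ among $t_n(1),\dots,t_n(m)$. Clearly $\kappa_n(w)\le m$. Given $\mathcal H$, it is a function of the messages in slots $n,\dots,n+w-1$. Define
$$M(j,w,R)=\sum_{n\in I}\mathbb Q\big(E_n,\ |g_n|\le R,\ \kappa_n(w)\ge j\big).$$
Taking $n=\tau'$ in (8.2) shows that $M(1,1,R_0)\ge1/2$.

With $C_3$ from Lemma 8.2 below, put
$$R_1=C_3R_0^3b^L,\qquad R_{j+1}=C_3R_j^3b^{LR_j}\quad(j\ge1).$$
Then $R_{j+1}\le e^{c_1R_j}$ for a constant $c_1$. If $R_m\le\sqrt A$, then $m$ applications of Lemma 8.2 give $M(m+1,R_m,R_m)\ge1/2$. This is impossible, since $\kappa_n\le m$. Hence $R_m>\sqrt A$.

Choose a constant $C'>\max\{1,4c_1\}$ with $e^{C'/4}\ge C'$. Suppose that $R_1\le\lambda_{m-1}/C'$. Then $\lambda_i\ge C'$ for $i\le m-1$, and $\lambda_{i-1}=e^{\lambda_i}$ for $1\le i\le m-1$. For $1\le j<m$, the inequality $R_j\le\lambda_{m-j}/C'$ implies
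$$R_{j+1}\le e^{\lambda_{m-j}/4}\le\sqrt{\lambda_{m-j-1}}\,/C'.$$
By induction $R_m\le\sqrt A$, a contradiction.

Therefore $\lambda_{m-1}<C'R_1\le C\delta^3$. Together with $\mathsf{CADD}\ge A/D-C$, this is the lower bound in (6.2). $\blacksquare$

### 8.3. The two lemmas

**Lemma 8.1.** *The bounds (8.1) hold, and $\mathsf{CADD}\ge A/D-C$.*

*Proof.* By construction, $\mathbb E\tau'\le\mathsf{CADD}+1<\infty$. In original time, define the Shiryaev–Roberts statistic of all the observations by $\Psi_0=0$ and $\Psi_n=(1+\Psi_{n-1})e^{z_n}$. Let $\sigma=\tau\wedge n_1$. A change of measure gives
$$\begin{aligned}\mathbb Q(\Psi_\tau\le x)&=\frac{\sum_{\gamma\le n_1}\mathbb P_\gamma(\gamma\le\tau<\infty,\ \Psi_\tau\le x)}{\mathbb E_\infty\sigma}\\&\le\frac{\mathbb E_\infty[\Psi_\tau;\ \tau<\infty,\ \Psi_\tau\le x]}{\mathbb E_\infty\sigma}\le2\alpha x.\end{aligned}$$

Let $\varrho=\mathbb E_\infty e^{z_1/2}=\mathbb E_1e^{-z_1/2}<1$. Since $\Psi_0=0$,
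$$\mathbb E_\infty\sum_{n=0}^{\sigma-1}\sqrt{\Psi_n}\le\mathbb E_\infty\sum_{n=0}^{\sigma-1}\sqrt{\Psi_{n+1}}\le\varrho\,\mathbb E_\infty\sum_{n=0}^{\sigma-1}\big(1+\sqrt{\Psi_n}\big).$$
Dividing by $\mathbb E_\infty\sigma$ and rearranging gives $\mathbb E\sqrt{\Psi_{\Gamma-1}}\le\varrho/(1-\varrho)$.

Now $\Psi_\tau\le e^{Z_{\tau'}}\Xi$, where $\Xi=\Psi_{\Gamma-1}+\sum_{n\ge0}e^{-Z_n}$. Subadditivity of the square root gives $\mathbb E\sqrt\Xi\le2/(1-\varrho)$. Hence
$$\mathbb Q(g_{\tau'}\ge x)\le\mathbb Q(\Xi>e^{x/2})+\mathbb Q(\Psi_\tau\le e^{A-x/2})\le Ce^{-x/4}.$$

In particular, $\mathbb Eg_{\tau'}^+\le C$. Wald's identity $\mathbb Eg_{\tau'}=A-D\,\mathbb E\tau'$ now gives both $\mathsf{CADD}\ge A/D-C$ and $\mathbb E|g_{\tau'}|\le C\delta$.

Finally, Lemma 4.1(b) gives $(N-\tau')^+\le1+2(g^+_{\tau'}+\zeta(\tau'))/D$, which has bounded mean. Since $\mathbb E(\tau'-N)\le\delta+1$, we obtain $\mathbb E|\tau'-N|\le C\delta$. $\blacksquare$

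**Lemma 8.2.** *There is an integer constant $C_3$ with the following property. Let $w,R$ be positive integers with $R\ge\max\{w,\delta\}$, and suppose $R':=C_3R^3b^{Lw}\le\sqrt A$. If $M(j,w,R)\ge1/2$, then $M(j+1,R',R')\ge1/2$.*

*Proof.* Let $r=C_4R^2b^{Lw}$, where the positive integer $C_4$ is chosen at the end. Let $C_3=C_4\lceil3+4/D\rceil$. Then
$$rR\le\sqrt A,\qquad R'\ge\max\{3R,\ (r+1)R,\ 2(r+1)R/D+2\}.$$

*Step 1: messages that occur near the threshold also occur far below it.* We show that
$$M':=\sum_{n\in I}\mathbb Q\big(E_n,\ -3R\le g_n\le(r+1)R,\ \kappa_n(w)\ge j\big)\ge\frac{c\,r}{R\,b^{Lw}},\tag{8.4}$$
with $c$ independent of $r$.

Condition on $\mathcal H$ and fix $n\in I$. Consider a string $y$ of messages of sensor $1$ and an array $y'$ of messages of the other sensors, both for slots $n,\dots,n+w-1$. We restrict attention to pairs $(y,y')$ that give $\kappa_n(w)\ge j$. There are at most $b^{Lw}$ of them. For $i\in\mathbb Z$, put
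$$p(i)=\mathbb Q\big(E_n,\ \text{sensor 1 sends }y,\ iR\le Z_{n,1}<(i+1)R\ \big|\ \mathcal H\big),$$
$$p'(i)=\mathbb Q\big(\text{the others send }y',\ |A-(Z_n-Z_{n,1})-iR|\le2R\ \big|\ \mathcal H\big),$$
and let $\pi(i)=\min\{p(i),p'(i)\}$. Both $p(i)$ and $p'(i)$ are at most $CR/\sqrt A$ by Lemma 4.1(c). By conditional independence,
$$\tfrac12\le M(j,w,R)\le\mathbb E\sum_{n,y,y',i}p(i)p'(i)\le\frac{CR}{\sqrt A}\,\mathbb E\sum_{n,y,y',i}\pi(i).\tag{8.5}$$

Because of $E_n$, the indices with $p(i)>0$ lie in a range of at most $2K_0\sqrt A/R+2$ consecutive integers, depending only on $n$. Cover this range by at most $C\sqrt A/(rR)$ disjoint blocks of $r$ consecutive integers.

Take $i\le i'$ in one block. The events defining $p(i)$ and $p'(i')$ are conditionally independent. Together they imply $E_n$, $\kappa_n(w)\ge j$, and $-3R\le g_n\le(r+1)R$. For a given $n$, each outcome is counted for at most one $(y,y',i)$ and at most five $i'$. Hence
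$$5M'\ge\mathbb E\sum_{n,y,y',\text{blocks}}\ \sum_{i\le i'}\pi(i)\pi(i')\ge\frac12\,\mathbb E\sum_{n,y,y',\text{blocks}}\Big(\sum_{i\in\text{block}}\pi(i)\Big)^2.$$
The outer sum has at most $CAb^{Lw}/(rR)$ terms. The Cauchy–Schwarz inequality and (8.5) give
$$M'\ge c\cdot\frac A{R^2}\cdot\frac{rR}{Ab^{Lw}},$$
which is (8.4).

*Step 2: the actual state supplies a new stopping time.* Call $n$ *exceptional* if $-3R\le g_n\le(r+1)R$ but $\tau'-n+1\notin(w,R']$. There are two kinds.

First, suppose $n\ge\tau'+1-w$. Since $Z_n\le A+3R$, Lemma 4.1(b) gives $n\le N+2(3R+\zeta(N))/D$. The number of such $n$ is at most
$$(N-\tau')^++w+2(3R+\zeta(N))/D.$$

Second, suppose $n\le\tau'-R'$. Then $n\ge N':=N(A-(r+1)R)$. By Lemma 4.1(b),
$$N\le N'+1+2\big((r+1)R+\zeta(N')\big)/D.$$
By the choice of $R'$, the number of such $n$ is at most
$$(\tau'-R'-N'+1)^+\le(\tau'-N)^++2\zeta(N')/D.$$

By (8.1), the expected number of exceptional $n$ is at most $CR$, with $C$ independent of $r$.

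For every other $n$ counted in $M'$, the value $\tau'-n+1$ is one of the $t_n(q)$ and lies in $(w,R']$. It differs from the $j$ values that are at most $w$. So $\kappa_n(R')\ge j+1$, and also $|g_n|\le R'$. Therefore
$$M(j+1,R',R')\ge M'-CR\ge(cC_4-C)R,$$
which is at least $1/2$ for a large enough constant $C_4$. $\blacksquare$

## 9. CONCLUSIONS

The AND gate of ALL and DE-All is, up to a constant factor in the excess delay, as good as any memoryless fusion rule, provided that the thresholds rotate. Its optimal excess has order $A^{(L-1)/(2L)}$. Each further state at the fusion center takes one more logarithm of the excess, and $\log^*A+O(1)$ states are necessary and sufficient to make it bounded. Fixed duty cycle constraints affect only the constants.

Three questions remain. For $m\ge2$, the exponent of $\lambda_{m-1}$ is only located between $1/3$ and $1$. The constants of Nested DE-All grow rapidly with $L$, so it establishes what is achievable but is not a practical design. Finally, Nested DE-All uses the slot clock at the fusion center, whereas Rotating DE-All does not. The lower bounds also apply to a fusion center without a clock, but we do not know whether they can then be matched for $m\ge2$.
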